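\documentclass[12pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{prop}[theorem]{{\sc Proposition}}
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{cor}[theorem]{{\sc Corollary}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\T{\mathbb T}\def\E{\mathbb E}
\def\LL{\mathcal L}\def\dtv{d_{\mathrm{TV}}}\def\Tr{\operatorname{Tr}}

\begin{document}

\title[Linear statistics in total variation]{A total variation central limit theorem for linear statistics of random unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine for which nonconstant real test functions $f\in H^{1/2}+L^\infty$ the linear statistics of a Haar distributed unitary $n\times n$ matrix are asymptotically Gaussian in total variation. For $f\in H^{1/2}$ the criterion is Prokhorov's condition for independent summands. Outside $H^{1/2}$ there is exactly one further obstruction, of arithmetic type, and we compute the limiting distance that it produces. If $\hat f_j=O(|j|^{-\kappa})$ with $\kappa>3/2$, the distance is $O(n^{2-2\kappa})$, which is optimal for this class. For $\kappa=3/2$ it can be equal to $1$ for every $n$.
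\end{abstract}

\maketitle

\section{Introduction}

Let $M_n$ be Haar distributed on the unitary group $\mathrm U_n$, with eigenvalues $e^{i\theta_1},\dots,e^{i\theta_n}$. For a real function $f$ on the circle $\T$ with Fourier coefficients $\hat f_j$, consider the centered linear statistic
$$S_n(f)=f(\theta_1)+\dots+f(\theta_n)-n\hat f_0 .$$
If $f$ belongs to the Sobolev space $H^{1/2}$, then $S_n(f)$ converges in distribution to a Gaussian \cite{J88,DE}. If $f$ is bounded but not in $H^{1/2}$, the same is true after division by the diverging standard deviation (see \cite{CL,So}, and \cite{BD} for a recent account).

For trigonometric polynomials, Johansson \cite{J97} proved that the convergence takes place in total variation, at a superexponential rate. This has been extended to growing degrees in \cite{JL,CJL}. D\"obler and Stolz \cite{DS} considered infinite Fourier series with
\begin{equation}\label{kappa}
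|\hat f_j|\le C|j|^{-\kappa}\quad(j\ne0),\qquad\text{where }\kappa>1,
\end{equation}
and obtained the rate $n^{-(\kappa-1)/(\kappa+5/2)}$, but in the Wasserstein distance. We ask whether this change of metric is forced. For which $\kappa$, and more generally for which $f$, does the central limit theorem hold in total variation?

For the classes \eqref{kappa} the answer changes abruptly at $\kappa=3/2$. If $\kappa>3/2$ and $f$ is nonconstant, the total variation distance to the limit is $O(n^{2-2\kappa})$, and the exponent is optimal. At $\kappa=3/2$ there are nonconstant $f$ for which the distance is $1$ for all $n$.

Behind this lies a general criterion. By a theorem of Prokhorov \cite{Pr}, if the $\theta_l$ were independent and uniform, the standardized sums would converge in total variation if and only if
\begin{itemize}
\item[(P)] some convolution power of the law $\mu$ of $f(\theta_1)$ has a nonzero absolutely continuous component.
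\end{itemize}
We show that for nonconstant $f\in H^{1/2}$ the same condition is necessary and sufficient for the eigenvalues of $M_n$, although these are strongly dependent and their variance stays bounded. For $f\in H^{1/2}+L^\infty$ the analogy can break down. Under (P), convergence in total variation fails precisely when $f\notin H^{1/2}$ differs from a lattice valued function by an element of $H^{1/2}$. In that case the law of $S_n(f)$ is close to a Gaussian modulated by a theta function.

The closest results that we know for nonpolynomial test functions concern other models. Angst, Herry, Malicet and Poly \cite{AHMP} prove convergence in total variation for one-cut $\beta$-ensembles on the line and $f\in C^{1,\gamma}$, with rate $1/n$ for $f\in C^{14}$. Local limit theorems are known for counting statistics of determinantal processes \cite{FL} and for linear statistics of planar Coulomb gases \cite{LZ}. We are not aware of an earlier necessary and sufficient condition. As in \cite{J97,JL,CJL}, we treat the characteristic function as a Toeplitz determinant, and as in \cite{JL,CJL} we use the Borodin--Okounkov formula to obtain rates. The main new point is that high frequencies can be controlled without any smoothness of $f$, by bounding the measure of the set on which the determinant is not small.

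Only the unitary group is considered. Section \ref{setup} collects the facts that we use. The general criterion is stated and proved in Section \ref{general}, and the classes \eqref{kappa} are treated in Section \ref{rates}.

\section{Set-up and background}\label{setup}

We identify $\T$ with $\R/2\pi\Z$ and denote its normalized Lebesgue measure by $m$. The Lebesgue measure of $A\subset\R$ is $|A|$, and $\dtv(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. Positive constants $c,C$ may depend on $f$ and may change from line to line.

Put $D_n(x)=\sum_{l=0}^{n-1}e^{ilx}$. For $a\in L^2(\T)$, Parseval's identity gives
\begin{equation}\label{semi}
[a]_n^2:=\sum_{j\in\Z}(|j|\wedge n)|\hat a_j|^2=\frac12\iint|a(x)-a(y)|^2|D_n(x-y)|^2\,dm(x)\,dm(y).
\end{equation}
As $n\to\infty$, this increases to $\sigma(a)^2:=\sum_j|j||\hat a_j|^2$, and $H^{1/2}$ is the space on which $\sigma$ is finite. The integral shows that $[\Phi\circ a]_n\le\|\Phi\|_{\rm Lip}[a]_n$, and that $[aa']_n\le[a]_n+[a']_n$ if $|a|=|a'|=1$.

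Let $P=P_n$ be the orthogonal projection of $L^2(\T)$ onto the span of $1,e^{ix},\dots,e^{i(n-1)x}$, and let $Q=I-P$. For bounded $a$, the Toeplitz matrix $T_n(a)$ is the operator $PaP$ on the range of $P$. A direct computation gives
$$\|QaP\|_{\rm HS}=\|PaQ\|_{\rm HS}=[a]_n.$$

We label the eigenangles in uniformly random order. The following facts are standard, see \cite{Me,DE}.

\begin{prop}\label{cue}
The density of $(\theta_1,\dots,\theta_n)$ with respect to $m^n$ is
$$w_n=\frac1{n!}\prod_{l<l'}|e^{i\theta_l}-e^{i\theta_{l'}}|^2,$$
and that of $(\theta_1,\dots,\theta_s)$ is $\frac{(n-s)!}{n!}\det(D_n(\theta_l-\theta_{l'}))_{l,l'\le s}$. For bounded $a$ one has $\E\prod_la(\theta_l)=\det T_n(a)$. For real $g\in L^2$ one has $\operatorname{Var}S_n(g)=[g]_n^2$, and if $g\in H^{1/2}$, then $S_n(g)$ converges in distribution to $\mathrm N(0,\sigma(g)^2)$.
\end{prop}

Next we recall the formula of Geronimo--Case and Borodin--Okounkov. For $w\in L^2(\T)$ write $w_\pm=\sum_{\pm j>0}\hat w_je^{ijx}$.

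\begin{prop}[\cite{GC,BO,BW}]\label{BO}
Let $w$ be complex valued with $\hat w_0=0$, $\sum|\hat w_j|<\infty$ and $\sigma(w)<\infty$. Put $\beta=e^{w_--w_+}$ and $\beta'=1/\beta$. Then
$$\det T_n(e^w)=\exp\Big(\sum_{j\ge1}j\hat w_j\hat w_{-j}\Big)\det(I-HH'),$$
where $H=(\hat\beta_{n+j+l+1})_{j,l\ge0}$ and $H'=(\hat\beta'_{-n-j-l-1})_{j,l\ge0}$.
\end{prop}

In particular, $\E e^{S_n(g)}\to e^{\sigma(g)^2/2}$ for every real trigonometric polynomial $g$. We also need three results from harmonic analysis.

\begin{prop}\label{harm}
{\rm(a)} Every $a\in H^{1/2}$ with $|a|=1$ can be written as $a=e^{idx}e^{ig}$ with $d\in\Z$ and $g\in H^{1/2}$ real. The integer $d$ is unique, and $g$ is unique up to an additive constant.

{\rm(b)} If $w\in H^{1/2}$, then $e^{w_+}$ belongs to the Hardy space $H^2$.

{\rm(c)} There is a probability measure $\nu$ on $\T$ whose closed support is a Lebesgue null set and which satisfies $\hat\nu_j=O(|j|^{-1/2})$.
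\end{prop}
\begin{proof}
Part (a) is due to Boutet de Monvel and Gabber \cite[Appendix]{BGP}. Part (b) follows from the first Lebedev--Milin inequality \cite[\S5.1]{Du}. Part (c) is a special case of the Iva\v sev-Musatov theorem in the form proved by K\"orner \cite{K}.
\end{proof}

From now on $f=g_0+b$, where $g_0\in H^{1/2}$ and $b\in L^\infty$ are real, and $f$ is not almost everywhere constant. Adding a constant to $f$ does not change $S_n(f)$, so we assume $\hat f_0=0$. Let $\LL_n$ be the law of $S_n(f)$, and put
$$\sigma_n=[f]_n,\qquad\chi_n(t)=\E e^{itS_n(f)}=\det T_n(e^{itf}),\qquad V_n(t)=[e^{itf}]_n^2.$$
Note that $0<\sigma_1\le\sigma_n\le C\sqrt n$. The function $V_n(t)$ is continuous in $t$ and nondecreasing in $n$, and
\begin{equation}\label{subadd}
V_n(s-t)^{1/2}\le V_n(s)^{1/2}+V_n(t)^{1/2}.
\end{equation}

\begin{prop}\label{basic}
{\rm(a)} For real $t$ one has $|\chi_n(t)|\le e^{-V_n(t)/2}$.

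{\rm(b)} If $f\notin H^{1/2}$, there is $\delta>0$ such that $V_n(t)^{1/2}\ge|t|\sigma_n/2$ for all large $n$ and all $|t|\le\delta$.
\end{prop}
\begin{proof}
(a) With $a=e^{itf}$ we have $T_n(a)^*T_n(a)=P-(QaP)^*(QaP)$. Now apply $1-x\le e^{-x}$ to the eigenvalues.

(b) If $2\delta\|b\|_\infty\le\pi$, then \eqref{semi} gives $[e^{itb}]_n\ge\frac2\pi|t|[b]_n$ for $|t|\le\delta$. Hence
$$V_n(t)^{1/2}\ge[e^{itb}]_n-[e^{-itg_0}]_n\ge|t|\big(\tfrac2\pi\sigma_n-2\sigma(g_0)\big),$$
and $\sigma_n\to\infty$.
\end{proof}

For $f\notin H^{1/2}$ consider the additive groups
$$\Gamma=\{t\in\R:e^{itf}\in H^{1/2}\}\ \supset\ \Gamma_0=\{t\in\R:e^{itf}=e^{ig}\text{ for some real }g\in H^{1/2}\}.$$
They are discrete by Proposition \ref{basic}(b). We call $f$ \emph{arithmetic} if $f\notin H^{1/2}$ and
\begin{equation}\label{arith}
f=g+hu\qquad\text{with }g\in H^{1/2}\text{ real},\quad h>0,\quad u\text{ integer valued}.
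\end{equation}
For a given $h$, such a representation exists if and only if $2\pi/h\in\Gamma_0$. So there is a largest possible $h$, which we always choose, and then $\Gamma_0=(2\pi/h)\Z$. By Proposition \ref{harm}(a), $g$ is determined up to a constant. For $f\in H^{1/2}$ we adopt the convention $\Gamma=\Gamma_0=\{0\}$.

\section{Convergence in total variation}\label{general}

Let $\gamma_n$ be the density of $\mathrm N(0,\sigma_n^2)$. For $\tau>0$ let
$$\vartheta_\tau(y)=\sum_{l\in\Z}e^{-2\pi^2\tau^2l^2}e^{2\pi ily}$$
be the density of $\mathrm N(0,\tau^2)$ reduced modulo $1$. Our main result is the following.

\begin{theorem}\label{main}
Let $f\in H^{1/2}+L^\infty$ be real valued and not almost everywhere constant, and put $d_n=\dtv(\LL_n,\mathrm N(0,\sigma_n^2))$.
\begin{itemize}
\item[(a)] If {\rm(P)} fails, then $d_n=1$ for every $n$.
\item[(b)] If {\rm(P)} holds and $f$ is not arithmetic, then $d_n\to0$.
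\item[(c)] If {\rm(P)} holds and $f$ is arithmetic, with $g,h,u$ as in \eqref{arith}, then $\tau:=\sigma(g)/h$ is positive and
$$\lim_{n\to\infty}d_n=\frac12\int_0^1|\vartheta_\tau(y)-1|\,dy\in(0,1).$$
\end{itemize}
Moreover, in cases {\rm(b)} and {\rm(c)} one has $\LL_n=q_n(x)\,dx+\rho_n$ for large $n$, where $q_n\ge0$ is continuous, $\rho_n$ is a positive measure of mass at most $Ce^{-cn}$, and
\begin{equation}\label{llt}
\sigma_n\sup_{x\in\R}|q_n(x)-\gamma_n(x)\Theta_n(x)|\to0.
\end{equation}
Here $\Theta_n=1$ in case {\rm(b)}, and $\Theta_n(x)=\vartheta_\tau(x/h+n\hat u_0)$ in case {\rm(c)}.
\end{theorem}

\begin{remark}
Suppose that $f$ is piecewise $C^1$, not piecewise constant, and has jumps $J_1,\dots,J_r\neq0$ with $r\ge1$. Then (P) holds. The function $e^{itf}$ lies in $H^{1/2}$ if and only if it is continuous, and its winding number is then $-t\sum J_l/2\pi$. So convergence in total variation fails if and only if the jumps are commensurable and add up to zero. It fails for $\cos x+\mathbf 1_{[0,\pi]}(x)$, and it holds for the function equal to $x$ on $[0,2\pi)$.
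\end{remark}

The proof rests on four lemmas. In the first two we assume (P), and we choose $k$ such that $\mu^{*k}$ has a nonzero absolutely continuous component. Put $F(y)=f(y_1)+\dots+f(y_k)$ for $y\in\T^k$. There is a Borel set of positive $\mu^{*k}$-measure on which $\mu^{*k}$ has a bounded density. Let $E\subset\T^k$ be its preimage under $F$, and let $\eta=m^k(E)>0$. For $\alpha\in\Z^k$ define
$$G_\alpha(t)=\int_Ee^{itF(y)}e^{-i\alpha\cdot y}\,dm^k(y).$$
This is the Fourier transform of a complex measure on $\R$ dominated by the image of $m^k|_E$ under $F$, and that image has a bounded integrable density. By the theorems of Plancherel and Riemann--Lebesgue,
\begin{equation}\label{G}
\sup_\alpha\int_\R|G_\alpha(t)|^2\,dt<\infty,\qquad\lim_{|t|\to\infty}G_\alpha(t)=0\quad\text{for each }\alpha.
\end{equation}
Finally, put
$$A_n(K)=\{t\in\R:V_n(t)\le K\},\qquad K_n=\lfloor\eta n/(16k)\rfloor,\qquad A_n=A_n(K_n).$$

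\begin{lemma}\label{count}
For all large $n$ and all integers $1\le K\le K_n$, the set $A_n(K)$ is contained in a bounded set $B(K)$ that does not depend on $n$, and
$$|A_n(K)|\le CK^k,\qquad\sigma_n|A_n(K)|\le CK^{k+1/2}.$$
\end{lemma}
\begin{proof}
Choose $\delta>0$ with $\delta\|F\|_2\le\sqrt\eta/4$. If $f\notin H^{1/2}$, take it so small that Proposition \ref{basic}(b) applies as well. Let $N=\lceil16kK/\eta\rceil\le n$, and let $\Pi$ be the projection of $L^2(\T^k)$ onto the frequencies $|\alpha|_\infty<N$.

If $t\in A_n(K)$, the squared Fourier coefficients of $e^{itf}$ with $|j|\ge N$ have sum at most $K/N\le\eta/(16k)$. As $e^{itF}$ is the $k$-th tensor power of $e^{itf}$, it follows that $\|(I-\Pi)e^{itF}\|_2\le\sqrt\eta/4$. For $|s-t|\le\delta$ the function $U=e^{isF}$ therefore satisfies $\|(I-\Pi)U\|_2\le\sqrt\eta/2$, so that
$$\eta=\langle\mathbf 1_EU,U\rangle\le\|\Pi(\mathbf 1_EU)\|_2+\|\mathbf 1_EU\|_2\|(I-\Pi)U\|_2\le\|\Pi(\mathbf 1_EU)\|_2+\frac\eta2.$$
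We have shown that
$$A_n(K)+[-\delta,\delta]\ \subset\ B(K):=\Big\{s:\sum_{|\alpha|_\infty<N}|G_\alpha(s)|^2\ge\frac{\eta^2}4\Big\}.$$
By \eqref{G} and Markov's inequality, $B(K)$ is bounded and $|B(K)|\le CK^k$. If $f\in H^{1/2}$, then $\sigma_n$ is bounded and the proof is complete.

If $f\notin H^{1/2}$, then \eqref{subadd} and Proposition \ref{basic}(b) give the implication
\begin{equation}\label{cluster}
s,t\in A_n(K),\quad|s-t|\le\delta\quad\Longrightarrow\quad|s-t|\le4\sqrt K/\sigma_n.
\end{equation}
Partition $\R$ into intervals of length $\delta$. Those that meet $A_n(K)$ lie in $B(K)$, so there are at most $CK^k$ of them. By \eqref{cluster}, each meets $A_n(K)$ in a set of diameter at most $4\sqrt K/\sigma_n$.
\end{proof}

Together with Proposition \ref{basic}(a), the lemma yields
\begin{equation}\label{tail}
\sigma_n\int_{A_n\setminus A_n(K)}|\chi_n(t)|\,dt\le C\sum_{l\ge K}(l+1)^{k+1/2}e^{-l/2}=:\varepsilon(K),
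\end{equation}
and $\varepsilon(K)\to0$ as $K\to\infty$. Off $A_n$, the function $\chi_n$ is exponentially small in $n$, but it need not be integrable. To deal with this we remove an unlikely event, as is classically done for independent summands.

\begin{lemma}\label{split}
For large $n$ one has $\LL_n=q_n(x)\,dx+\rho_n$, where $q_n\ge0$ is continuous, $\rho_n\ge0$ has mass at most $Ce^{-cn}$, and $\psi_n(t)=\int e^{itx}q_n(x)\,dx$ satisfies
\begin{equation}\label{psi}
\int_\R|\psi_n(t)-\chi_n(t)\mathbf 1_{A_n}(t)|\,dt\le Ce^{-cn}.
\end{equation}
If $E=\T^k$, then $\rho_n=0$.
\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,1)$ with $(1-\epsilon)^k>1-\eta$, and let $r=\lfloor\epsilon n/k\rfloor$. Group the first $s=rk$ eigenangles into blocks $Y_1,\dots,Y_r\in\T^k$. Let $\Omega$ be the event that at least three blocks lie in $E$. By Proposition \ref{cue} and Hadamard's inequality, the joint density of the blocks is at most $n^s(n-s)!/n!\le(1-\epsilon)^{-s}$. Hence
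$$\mathbb P(\Omega^c)\le(1-\epsilon)^{-rk}\,r^2(1-\eta)^{r-2}\le Ce^{-cn}.$$
Define $\rho_n=\mathbb P(\{S_n(f)\in\cdot\,\}\cap\Omega^c)$ and $\psi_n(t)=\E[\mathbf 1_\Omega e^{itS_n(f)}]$.

Split $\Omega$ into at most $r^3$ events according to the indices $i_1<i_2<i_3$ of the first three blocks that lie in $E$. The indicator of such an event is $\mathbf 1_E(Y_{i_1})\mathbf 1_E(Y_{i_2})\mathbf 1_E(Y_{i_3})$ times an indicator that depends only on the remaining angles $\theta'$. For fixed $\theta'$, the density $w_n$ is a nonnegative trigonometric polynomial in these three blocks, of degree less than $n$ in each variable. Its coefficients are bounded in modulus by its mean, and the integral of this mean over $\theta'$ is $1$. Integrating over the three blocks first, we obtain
$$|\psi_n(t)|\le r^3\Big(\sum_{|\alpha|_\infty<n}|G_\alpha(t)|\Big)^3.$$
By Cauchy--Schwarz and \eqref{G}, $\int|\psi_n|^{2/3}\le Cn^{2k+2}$. Since $|\psi_n|\le1$, the function $\psi_n$ is integrable, so $\LL_n-\rho_n$ has a continuous density $q_n$.

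We have $|\psi_n-\chi_n|\le Ce^{-cn}$ everywhere, and $|A_n|\le Cn^k$. This bounds the part of \eqref{psi} over $A_n$. Off $A_n$, Proposition \ref{basic}(a) gives $|\psi_n|\le Ce^{-cn}$, and hence
$$\int_{A_n^c}|\psi_n|\le\sup_{A_n^c}|\psi_n|^{1/3}\int_\R|\psi_n|^{2/3}\le Ce^{-cn}.\qedhere$$
\end{proof}

The other two lemmas describe $\chi_n$ near the points of $\Gamma$. The first is proved by a Hilbert--Schmidt estimate in the spirit of \cite{BrD}.

\begin{lemma}\label{joint}
Let $f\notin H^{1/2}$, and let $g\in H^{1/2}$ be real. Then $(S_n(g),S_n(f)/\sigma_n)$ converges in distribution to $\mathrm N(0,\sigma(g)^2)\otimes\mathrm N(0,1)$.
\end{lemma}
\begin{proof}
By the variance formula we may replace $S_n(f)/\sigma_n$ with $S_n(b)/[b]_n$, and we may assume that $g$ is a trigonometric polynomial. We may also assume $\hat g_0=\hat b_0=0$.

For real $|y|\le1$ put $a=e^{g+yb}$. The matrix $T=T_n(a)$ is positive definite, and $\|T^{-1}\|\le C$. Since $\partial_yT=TPbP+PaQbP$ and $\Tr PbP=0$, we have
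$$\partial_y\log\det T=\Tr(T^{-1}PaQbP).$$
Now decompose
$$PaQ=y\,T_n(e^g)PbQ+T_n(e^g)P(e^{yb}-yb)Q+Pe^gQe^{yb}Q.$$
The middle term has Hilbert--Schmidt norm at most $C[e^{yb}-yb]_n\le Cy^2[b]_n$. The last term has trace norm $O(1)$, because $e^g$ is smooth and $Pe^{ijx}Q$ is a contraction of rank at most $|j|$. Also $T^{-1}T_n(e^g)=I+O(|y|)$ in operator norm. Therefore
$$\partial_y\log\det T=y[b]_n^2+O(1+y^2[b]_n^2).$$
For fixed $s\in\R$, integrate from $0$ to $s/[b]_n$. Since $[b]_n\to\infty$,
$$\log\E e^{S_n(g)+sS_n(b)/[b]_n}=\log\E e^{S_n(g)}+\frac{s^2}2+o(1)\to\frac{\sigma(g)^2+s^2}2.$$
The same holds for all real multiples of $g$, so the joint Laplace transforms converge.
\end{proof}

The next lemma is a form of the classical fact that a nonzero winding number makes Toeplitz matrices nearly singular.

\begin{lemma}\label{wind}
If $\omega\in\Gamma\setminus\Gamma_0$ and $t_n\to\omega$, then $\chi_n(t_n)\to0$.
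\end{lemma}
\begin{proof}
By Proposition \ref{harm}(a), $e^{i\omega f}=e^{idx}e^{ig}$ with $d\ne0$. Replacing $f$ by $-f$ if necessary, assume $d<0$. The function $\xi=e^{-ig_+}$ is a nonzero element of $H^2$, by Proposition \ref{harm}(b). The product $e^{i\omega f}\xi=e^{i\hat g_0}e^{idx}\bar\xi$ has only negative frequencies. Consequently
$$\|T_n(e^{it_nf})P_n\xi\|_2\le\|\xi-P_n\xi\|_2+\|(e^{it_nf}-e^{i\omega f})\xi\|_2\to0.$$
Thus the smallest singular value of $T_n(e^{it_nf})$ tends to $0$, while all the others are at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{cue}, $\LL_n$ is absolutely continuous with respect to $\mu^{*n}$. This proves (a). From now on assume (P). In the arithmetic case $\tau>0$, since otherwise $\mu$ would be discrete.

Define $c_n(0)=1$, and $c_n(\omega)=0$ for $\omega\notin\Gamma_0$. In the arithmetic case put
$$c_n(\omega)=\exp\big(-i\omega hn\hat u_0-\omega^2\sigma(g)^2/2\big)\qquad(\omega\in\Gamma_0).$$
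The moduli $|c_n(\omega)|$ are summable and do not depend on $n$. The Fourier transform of $\gamma_n\Theta_n$ is
$$\pi_n(t)=\sum_{\omega\in\Gamma_0}c_n(\omega)e^{-\sigma_n^2(t-\omega)^2/2}.$$
We claim that for fixed $\omega\in\Gamma$ and $s\in\R$,
\begin{equation}\label{local}
\chi_n(\omega+s/\sigma_n)-\pi_n(\omega+s/\sigma_n)\to0.
\end{equation}
For $f\in H^{1/2}$ this is the central limit theorem of Proposition \ref{cue}. Otherwise $\sigma_n\to\infty$, and the second term is $c_n(\omega)e^{-s^2/2}+o(1)$. The first term has the same form. For $\omega\notin\Gamma_0$ this follows from Lemma \ref{wind}. For $\omega\in\Gamma_0$ it follows from Lemma \ref{joint}, because in the arithmetic case
$$e^{i\omega S_n(f)}=e^{-i\omega hn\hat u_0}e^{i\omega S_n(g)}.$$

Fix an integer $K\ge1$. We show next that there are a finite set $\Lambda\subset\Gamma$ and $R>0$ such that, for large $n$,
$$A_n(K)\subset W_n:=\Lambda+[-R/\sigma_n,R/\sigma_n].$$
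If $f\in H^{1/2}$, take $\Lambda=\{0\}$ and use that $B(K)$ and $\sigma_n$ are bounded. Otherwise, note that the sets $A_n(K)$ decrease with $n$ and are eventually compact. Their intersection $\Lambda$ is a bounded subset of the discrete group $\Gamma$, hence finite. For large $n$ every point of $A_n(K)$ is within $\delta$ of $\Lambda$, and \eqref{cluster} gives the inclusion with $R=4\sqrt K$.

After enlarging $\Lambda$ and $R$, we may also assume that $\sigma_n\int_{W_n^c}|\pi_n|\le1/K$ for all $n$. By \eqref{local} and bounded convergence, $\sigma_n\int_{W_n}|\chi_n-\pi_n|\to0$. Moreover,
$$\sigma_n\int_{W_n\setminus A_n}|\chi_n|\le\sigma_n|W_n|e^{-K_n/2}\to0.$$
Combining these estimates with \eqref{tail} and \eqref{psi}, we find
$$\limsup_{n\to\infty}\ \sigma_n\int_\R|\psi_n-\pi_n|\le\varepsilon(K)+\frac1K.$$
As $K$ is arbitrary, Fourier inversion proves \eqref{llt}.

By \eqref{llt}, the integral of $|q_n-\gamma_n\Theta_n|$ over $\{|x|\le L\sigma_n\}$ tends to $0$ for every $L$. The integral over the complement is at most $C/L^2$, by Chebyshev's inequality and the boundedness of $\Theta_n$. Hence
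$$d_n=\frac12\int_\R|\Theta_n(\sigma_ny)-1|\,\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy+o(1).$$
This proves (b). In case (c), the function $|\Theta_n(\sigma_ny)-1|$ is a translate of $|\vartheta_\tau(\sigma_ny/h)-1|$, whose period $h/\sigma_n$ tends to $0$. So the integral tends to the mean of $|\vartheta_\tau-1|$. The limit of $d_n$ lies in $(0,1)$, because $\vartheta_\tau$ is positive, nonconstant and has mean $1$.
\end{proof}

For $f\in H^{1/2}$, Gnedenko's local limit theorem also carries over with its classical hypothesis.

\begin{cor}
Let $f\in H^{1/2}$ be real and nonconstant. Then $\LL_n\to\mathrm N(0,\sigma(f)^2)$ in total variation if and only if {\rm(P)} holds. The laws $\LL_n$ eventually have densities that converge uniformly to the Gaussian density if and only if some $\mu^{*k}$ has a bounded density.
\end{cor}
\begin{proof}
The first assertion follows from Theorem \ref{main}, since $\sigma_n\to\sigma(f)$. If $\mu^{*k}$ has a bounded density, take $E=\T^k$ and use \eqref{llt}.

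Conversely, suppose that $\LL_n$ has a bounded density for some $n$. A small negative power of $w_n$ is integrable, so H\"older's inequality gives $\mu^{*n}(A)\le C\LL_n(A)^\epsilon\le C|A|^\epsilon$ for some $\epsilon\in(0,1)$ and all Borel sets $A$. Thus $\mu^{*n}$ has a density in $L^p$ for some $p\in(1,2]$. By the Hausdorff--Young inequality, some power of the characteristic function of $\mu$ is integrable.
\end{proof}

\section{Rates of convergence in total variation}\label{rates}

We return to condition \eqref{kappa}. It implies that $f$ is continuous and belongs to $H^{1/2}$. Write $\sigma=\sigma(f)$.

\begin{theorem}\label{rate}
Let $f$ be real valued and nonconstant, and let it satisfy \eqref{kappa} with some $\kappa>1$.
\begin{itemize}
\item[(a)] Suppose that $\kappa>3/2$, or more generally that $f$ has a finite nonzero derivative on a set of positive measure. Then there is $C=C(f,\kappa)$ such that, for all $n$,
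$$\dtv(\LL_n,\mathrm N(0,\sigma^2))\le Cn^{2-2\kappa}.$$
\item[(b)] If $|\hat f_j|\ge c|j|^{-\kappa}$ for all large $j$, then $\dtv(\LL_n,\mathrm N(0,\sigma^2))\ge c'n^{2-2\kappa}$ for some $c'>0$ and all large $n$.
\item[(c)] There is a nonconstant real $f$ satisfying \eqref{kappa} with $\kappa=3/2$ for which $\LL_n$ is purely atomic for every $n$. For this $f$ the distance is always $1$.
\end{itemize}
\end{theorem}

\begin{remark}
The theorem of \cite{DS} thus has a total variation version for the whole class \eqref{kappa} if and only if $\kappa>3/2$. In that range the distance is $o(1/n)$, and for nonconstant $f\in C^\infty$ it decays faster than any power of $n$.
\end{remark}

\begin{proof}
We may assume that $n$ is large. Put $\Delta_n(t)=\chi_n(t)-e^{-\sigma^2t^2/2}$. This is an entire function of $t$.

\medskip\noindent\emph{Step 1: low frequencies.}
The norm $\|a\|_\kappa=\sup_j(1+|j|)^\kappa|\hat a_j|$ satisfies $\|aa'\|_\kappa\le C\|a\|_\kappa\|a'\|_\kappa$, because $\kappa>1$. Apply Proposition \ref{BO} with $w=itf$, where $t$ is complex. Then $\|\beta\|_\kappa$ and $\|\beta'\|_\kappa$ are at most $e^{C|t|}$. Since $\|H\|_{\rm HS}^2=\sum_{j>n}(j-n)|\hat\beta_j|^2$, and similarly for $H'$, the trace norm of $HH'$ satisfies
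$$\|HH'\|_1\le C_1e^{C_1|t|}n^{2-2\kappa}.$$
Let $\lambda_n=c_1\log n$ with $c_1=(2\kappa-2)/(3C_1)$. From $|\det(I-X)-1|\le e^{\|X\|_1}-1$ we obtain
\begin{equation}\label{complex}
|\Delta_n(t)|\le Cn^{2-2\kappa}e^{C|t|}\,|e^{-\sigma^2t^2/2}|\qquad(t\in\mathbb C,\ |t|\le3\lambda_n).
\end{equation}
Cauchy's estimate on discs of radius $1$ then gives
\begin{equation}\label{real}
|\Delta_n(t)|+|\Delta_n'(t)|\le Cn^{2-2\kappa}e^{-\sigma^2t^2/4}\qquad(t\in\R,\ |t|\le2\lambda_n).
\end{equation}

\medskip\noindent\emph{Step 2: intermediate frequencies.}
We show that for every $L>0$,
\begin{equation}\label{mid}
\sup\{|\chi_n(t)|:\lambda_n\le t\le(\log n)^2\}=O(n^{-L}).
\end{equation}
To this end we exhibit many small singular values of $T_n(e^{itf})$.

Let $d=\lfloor\sqrt n\rfloor$, $\phi(z)=\sum_{j=1}^d\hat f_jz^j$ and $f_d=\phi+\bar\phi$, where $z=e^{ix}$. Then $\|f-f_d\|_\infty\le Cd^{1-\kappa}$. The function $\operatorname{Im}f_+$ is continuous, has mean zero and does not vanish identically. So there are a fixed arc and $c_2>0$ such that $\operatorname{Im}\phi\ge c_2$ on this arc for all large $n$.

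Put $\xi=e^{-it\phi}$. Fix an integer $J\ge1$, and let $p$ be a polynomial in $z$ of degree less than $J$ with $\|p\|_2=1$. Uniformly in $p$ and in the range of $t$ in \eqref{mid}, the following hold for large $n$.
\begin{itemize}
\item $\|p\xi\|_2\ge c_Je^{c_2t}$. Indeed, $|\xi|\ge e^{c_2t}$ on the arc, and all norms on the space of such polynomials are equivalent.
\item $\|Q(p\xi)\|_2\le C_Je^{Ct-n/d}\le1$. Indeed, $p\xi$ is entire, and $|\phi|\le e\sum_j|\hat f_j|$ on the circle $|z|=e^{1/d}$.
\item $\|P(e^{itf_d}p\xi)\|_2=\|P(p\bar\xi)\|_2\le C_Jt^J$. Indeed, only the first $J$ Taylor coefficients of $\xi$ contribute.
\end{itemize}
The vector $v=P(p\xi)$ therefore satisfies $\|v\|_2\ge\frac12c_Je^{c_2t}$ and
$$\|T_n(e^{itf})v\|_2\le Ctd^{1-\kappa}\|v\|_2+C_Jt^J+1\le n^{-c_3}\|v\|_2.$$
Here $c_3=\frac12\min\{c_1c_2,(\kappa-1)/2\}$, and the last inequality holds once $n$ is large in terms of $J$. The map $p\mapsto v$ is linear and injective, so $T_n(e^{itf})$ has at least $J$ singular values not exceeding $n^{-c_3}$. The others are at most $1$, whence $|\chi_n(t)|\le n^{-c_3J}$. Since $c_3$ does not depend on $J$, this proves \eqref{mid}.

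\medskip\noindent\emph{Step 3: high frequencies.}
If $\kappa>3/2$, then $\sum j^2|\hat f_j|^2<\infty$, so $f$ is absolutely continuous. Hence under either hypothesis of (a), $f'$ exists and is nonzero on a set $D$ of positive measure.

For some $l$, the set of those $x\in D$ for which $|f(y)-f(x)|\ge|y-x|/l$ whenever $|y-x|\le1/l$ has positive measure. Intersect it with a suitable arc of length $1/l$. On the resulting set $f$ has a Lipschitz inverse, and so (P) holds with $k=1$.

Choose $y\in(0,1]$ with $\int_D|e^{iyf'}-1|^2\,dm>0$, and put $a=e^{itf}$. By Fatou's lemma, for all large $t$,
$$c\le\|a(\cdot+y/t)-a\|_2^2=\sum_j|e^{ijy/t}-1|^2|\hat a_j|^2\le4\sum_j\Big(\frac{|j|}t\wedge1\Big)|\hat a_j|^2\le\frac{4V_n(t)}{t\wedge n}.$$
Thus $|\chi_n(t)|\le e^{-c(t\wedge n)}$ for large $t$, by Proposition \ref{basic}(a). With \eqref{mid} and $\chi_n(-t)=\overline{\chi_n(t)}$, this gives
\begin{equation}\label{high}
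\sup_{|t|\ge\lambda_n}|\chi_n(t)|=O(n^{-L})\qquad\text{for every }L>0.
\end{equation}

\medskip\noindent\emph{Step 4: proof of {\rm(a)}.}
Let $\gamma$ be the density of $\mathrm N(0,\sigma^2)$, and take $q_n,\rho_n,\psi_n$ from Lemma \ref{split}. Let $\zeta_n$ be equal to $1$ on $[-\lambda_n,\lambda_n]$, zero outside $[-2\lambda_n,2\lambda_n]$, and linear in between. Let $r_n$ be the function with Fourier transform $\zeta_n\Delta_n$. By Plancherel's theorem and \eqref{real},
$$\|r_n\|_1\le C\|(1+|x|)r_n\|_2\le Cn^{2-2\kappa}.$$

The Fourier transform of $q_n-\gamma-r_n$ equals $\psi_n-\chi_n=O(e^{-cn})$ on $[-\lambda_n,\lambda_n]$. Elsewhere its modulus is at most $|\psi_n|+\zeta_n|\chi_n|+2e^{-\sigma^2t^2/2}$. By \eqref{psi}, \eqref{high} and $|A_n|\le Cn^k$, its $L^1$ norm is $O(n^{-L})$ for every $L$. Hence so is $\|q_n-\gamma-r_n\|_\infty$. We use this on $\{|x|\le n^\kappa\}$ and Chebyshev's inequality on the complement, and obtain
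$$\|q_n-\gamma\|_1\le\|r_n\|_1+O(n^{\kappa-L})+2\sigma^2n^{-2\kappa}\le Cn^{2-2\kappa}$$
for $L=3\kappa$. Since $\rho_n$ has exponentially small mass, (a) follows.

\medskip\noindent\emph{Step 5: proof of {\rm(b)}.}
By \eqref{complex}, the functions $n^{2\kappa-2}\Delta_n$ are uniformly bounded on the unit disc. For real $t$ one has $|\Delta_n(t)|\le2\dtv(\LL_n,\mathrm N(0,\sigma^2))$. If (b) were false, a subsequence of $n^{2\kappa-2}\Delta_n$ would tend to $0$ on $(-1,1)$, and by Vitali's theorem locally uniformly in the disc. This contradicts
$$\Delta_n''(0)=\sigma^2-\sigma_n^2=2\sum_{j>n}(j-n)|\hat f_j|^2\ge cn^{2-2\kappa}.$$

\medskip\noindent\emph{Step 6: proof of {\rm(c)}.}
Take $\nu$ from Proposition \ref{harm}(c), and let $\nu'\ne\nu$ be a rotation of $\nu$. Define $f$ by $\hat f_0=0$ and $\hat f_j=(\hat\nu_j-\hat\nu'_j)/(ij)$ for $j\neq0$. Then $f$ is real and nonconstant, and it satisfies \eqref{kappa} with $\kappa=3/2$. Its distributional derivative is supported on a closed null set. So $f$ is constant on each of countably many arcs whose union has full measure. Almost surely all eigenvalues lie in these arcs, and therefore $\LL_n$ is carried by a countable set.
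\end{proof}

\begin{thebibliography}{99}
\bibitem{AHMP} J. Angst, R. Herry, D. Malicet, G. Poly, Sharp total variation rates of convergence for fluctuations of linear statistics of $\beta$-ensembles, arXiv:2403.17211.
\bibitem{BW} E. Basor, H. Widom, On a Toeplitz determinant identity of Borodin and Okounkov, Integral Equations Operator Theory 37 (2000), 397--401.
\bibitem{BO} A. Borodin, A. Okounkov, A Fredholm determinant formula for Toeplitz determinants, Integral Equations Operator Theory 37 (2000), 386--396.
\bibitem{BGP} A. Boutet de Monvel-Berthier, V. Georgescu, R. Purice, A boundary value problem related to the Ginzburg--Landau model, Comm. Math. Phys. 142 (1991), 1--23.
\bibitem{BD} N. Bradinoff, M. Duits, On Toeplitz determinants and CUE linear statistics with slow Fourier decay, arXiv:2608.13182.
\bibitem{BrD} J. Breuer, M. Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, Adv. Math. 265 (2014), 441--484.
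\bibitem{CL} O. Costin, J. L. Lebowitz, Gaussian fluctuation in random matrices, Phys. Rev. Lett. 75 (1995), 69--72.
\bibitem{CJL} K. Courteaut, K. Johansson, G. Lambert, From Berry--Esseen to super-exponential, Electron. J. Probab. 29 (2024), 1--48.
\bibitem{DE} P. Diaconis, S. N. Evans, Linear functionals of eigenvalues of random matrices, Trans. Amer. Math. Soc. 353 (2001), 2615--2633.
\bibitem{DS} C. D\"obler, M. Stolz, A quantitative central limit theorem for linear statistics of random matrix eigenvalues, arXiv:1205.5403.
\bibitem{Du} P. L. Duren, Univalent Functions, Springer, 1983.
\bibitem{FL} P. J. Forrester, J. L. Lebowitz, Local central limit theorem for determinantal point processes, arXiv:1311.7126.
\bibitem{GC} J. S. Geronimo, K. M. Case, Scattering theory and polynomials orthogonal on the unit circle, J. Math. Phys. 20 (1979), 299--310.
\bibitem{J88} K. Johansson, On Szeg\H o's asymptotic formula for Toeplitz determinants and generalizations, Bull. Sci. Math. 112 (1988), 257--304.
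\bibitem{J97} K. Johansson, On random matrices from the compact classical groups, Ann. of Math. 145 (1997), 519--545.
\bibitem{JL} K. Johansson, G. Lambert, Multivariate normal approximation for traces of random unitary matrices, arXiv:2002.01879.
\bibitem{K} T. W. K\"orner, On the theorem of Iva\v sev-Musatov. I, Ann. Inst. Fourier 27 (1977), no.~3, 97--115.
\bibitem{LZ} T. Lebl\'e, O. Zeitouni, A local CLT for linear statistics of 2D Coulomb gases, arXiv:2005.12163.
\bibitem{Me} E. S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.
\bibitem{Pr} Yu. V. Prokhorov, A local theorem for densities, Dokl. Akad. Nauk SSSR 83 (1952), 797--800.
\bibitem{So} A. Soshnikov, Gaussian limit for determinantal random point fields, Ann. Probab. 30 (2002), 171--187.
\end{thebibliography}

\end{document}
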